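# MINIMUM SPANNING TREES IN INFINITE GRAPHS: THE PRICE OF BREAKING TIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often an algorithm must add and remove an edge in order to converge to a minimum spanning tree (MST) of a connected, locally finite, infinite graph with positive summable costs. Ryan, Smith, and Epelman proved that their layered greedy algorithm converges under a finite cycle property and uniqueness of the MST, and left the treatment of ties open. We show that the price of ties is governed by the number of ends of the graph. If no three edges share a cost, then exactly $k+2$ switches per edge are necessary and sufficient for a deterministic tie-breaking rule to solve all graphs that have an MST and at most $k$ ends. With arbitrary ties, $2k+2$ suffice. With no bound on the ends, one rule still converges to an MST whenever one exists, but the price can be infinite. We construct a single computable planar graph of maximum degree three, with geometrically discounted costs and an MST, on which every randomized algorithm almost surely either fails to converge to an MST or adds and removes edges at infinite total cost.

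**Key words.** minimum spanning trees, infinite graphs, tie-breaking, ends, lower bounds

**MSC codes.** 90C27, 90C35, 05C63, 03D45

## 1. Introduction.

A natural way to seek an MST of an infinite graph is to solve the problem on ever larger balls around a root. This is the *layered greedy algorithm* of Ryan, Smith, and Epelman [9]. For summable costs, they show that its iterates converge edge by edge to an MST if the MST is unique and each edge lies on finitely many cycles (the FC property). They also show that ties can make the iterates oscillate, and suggest that a selection method in the spirit of [11] may cure this. Their application to laying cable makes clear that convergence is only part of what matters, since every revision of the tree has to be paid for.

Say that an edge *switches* when it enters or leaves the iterate. The *rework* of a run is the sum, over all switches, of the cost of the switching edge. With distinct costs, or with a fixed priority among tied edges, each edge switches at most twice. We ask how far this behavior extends when FC and uniqueness are dropped. Costs are positive and summable throughout.

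(Q1) Can ties be broken so that the iterates converge to an MST whenever one exists?

(Q2) How many switches per edge does convergence to an MST require?

(Q3) Can the rework be kept finite, if necessary by randomizing or by using another algorithm?

The answer to (Q1) is yes (Theorem 5.1). Our main results are lower bounds for (Q2) and (Q3). Both use graphs of maximum degree three that satisfy the discounting assumption of [9] and in which no three edges share a cost.

Regarding (Q2), consider a deterministic tie-breaking rule that solves all such graphs having an MST and at most $k$ ends. We show that it must sometimes switch an edge $k+2$ times (Theorem 3.1). Any other deterministic algorithm, even with unlimited finite lookahead, needs at least $k$ switches. The value $k+2$ is attained when no three edges share a cost, and $2k+2$ switches suffice with arbitrary ties (Theorem 4.2).

The answer to (Q3) is no. There is one computable graph with an MST on which every randomized algorithm has probability zero of converging to an MST with finite rework (Theorem 5.4). This includes algorithms designed for that graph alone. Moreover, a rule that converges on every graph, computable or not, fails on some graph that has an MST. So the suggestion of [9] works under FC (Section 6), but no always convergent selection works in general.

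**Related work.** The closest work is [9]. Schochetman and Smith [11] and Ryan, Bean, and Smith [10] break ties by selecting from a convergent sequence of solution sets. The additional difficulty here is that a limit of spanning trees can be disconnected. Under a fixed priority order the limit is the free minimal spanning forest; see [1, 8]. Ivanov and Tuzhilin [7] give optimality criteria for spanning trees of infinite metric spaces, and Lemma 2.1 is the graph version of these. Counting revisions of a tree is familiar from finite online problems [6]. We know of no earlier lower bound on switches or rework for infinite MSTs.

We borrow three ideas from computability theory. Lemma 4.1 is a version of the method of Carrasco-Vargas, Delle Rose, and Rojas [2] for deciding separation in graphs with finitely many ends. Section 4 is a finite injury priority argument [12]. The task encoded in Section 5, that of reaching a dense set of strings whose members can be withdrawn over time, is modeled on those studied in [3, 5].

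**Organization of the paper.** Section 2 gives definitions and preliminaries. Sections 3 and 4 prove the lower and upper bounds for $k$ ends. Section 5 removes the bound on the ends. Section 6 draws consequences for network deployment, and Section 7 concludes.

## 2. The tie-breaking problem.

### 2.1. Basic definitions.

An *instance* is an infinite, connected, locally finite graph $G=(V,E)$ with a root $r$ and positive costs satisfying $\sum_{e\in E}c(e)<\infty$. Its nodes carry distinct positive integer labels. It is *solvable* if it has an MST. Write $\ell(v)$ for the number of edges on a shortest path from $r$ to $v$, and let $L_n=\{v:\ell(v)\le n\}$. The $n$-th *layer* $G_n=(L_n,E_n)$ is the subgraph induced by $L_n$.

For a graph $H$, let $H[<t]$ consist of all its nodes and its edges of cost less than $t$. For each $t>0$, only finitely many edges cost $t$ or more.

Let $q(m)$ be the number of infinite components of $G-E_m$. This number is positive and nondecreasing in $m$. Its limit is the number of *ends* of $G$.

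An instance is *paired* if no three edges have the same cost. It is *tame* if it is paired, its degrees are at most three, its costs are powers of $1/4$, and
$$c(\{u,v\})\le 4^{-\min\{\ell(u),\ell(v)\}}\quad\text{for every edge }\{u,v\}.$$
Tame instances satisfy Assumptions 1–3 of [9], with $M=3$, $\beta=1/4$, and $\gamma=1$.

### 2.2. Formal statement of the problem.

A *procedure* assigns to $n$ and the labeled, weighted, rooted graph $G_n$ an iterate $T^n\subseteq E_n$. We put $T^0=\emptyset$. A procedure need not be computable. It has full memory, since $G_n$ determines the earlier layers. It can also look ahead, by repeating an iterate while it reads further layers.

A *selection rule* is a procedure for which $T^n$ is always an MST of $G_n$. Selection rules are thus the ways of breaking ties in the layered greedy algorithm.

The iterates *converge* to $T$ if, for each edge $e$ and all sufficiently large $n$, we have $e\in T^n$ exactly when $e\in T$. A procedure *solves* $G$ if its iterates converge to an MST of $G$. The number of switches of $e$ and the rework are
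$$\operatorname{sw}(e)=|\{n\ge1:e\in T^n\,\triangle\, T^{n-1}\}|,\qquad \rho=\sum_{e\in E}c(e)\operatorname{sw}(e).$$

### 2.3. Some preliminaries.

**Lemma 2.1.** *Let $H$ be an instance or a layer, and let $T$ be a spanning tree of $H$. The following are equivalent:*

*(a) $T$ is an MST.*

*(b) For each edge $e\notin T$, no edge on the $T$-path between the endpoints of $e$ costs more than $e$.*

*(c) For each $t>0$, the graphs $T[<t]$ and $H[<t]$ have the same components.*

*Proof.* Exchanging one edge shows that (a) implies (b). Replacing edges by their $T$-paths shows that (b) implies (c).

Assume (c). For a spanning tree $S$, let $N_S(t)$ count its edges of cost at least $t$. The forest $S[<t]$ has $N_S(t)+1$ components, and it has at least as many as $H[<t]$. Hence $N_T(t)\le N_S(t)$. Since $c(S)=\int_0^\infty N_S(t)\,dt$, (a) follows. ∎

**Corollary 2.2.** *Suppose $\{v,w\}$ and $\{v,w'\}$ both cost $t$, and $w,w'$ are connected in $H[<t]$. Then an MST of $H$ contains at most one of these edges. If all other edges at $v$ cost more than $t$, it contains exactly one.*

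*Proof.* By (c), the tree path from $w$ to $w'$ has no edge of cost $t$. By (b), the tree has an edge at $v$ of cost at most $t$. ∎

**Lemma 2.3.** *Let $T^n$ be an MST of $G_n$ for each $n$. Suppose that for every $h$, some finite tree containing $L_h$ lies in $T^n$ for all large $n$. Then $T^n$ converges to an MST of $G$.*

*Proof.* If $T^n$ contains such a tree $F$, then acyclicity gives $T^n\cap E_h=F\cap E_h$. So the iterates converge to a connected spanning subgraph $T$. Each finite part of $T$ lies in all late iterates. Hence $T$ is acyclic and inherits condition (b) from them. ∎

A *priority order* is a total order $\prec$ on $E$ in which cheaper edges come first. Kruskal's algorithm, run on $G_n$ in this order, returns the MST
$$\{e\in E_n:\text{no path in }G_n\text{ of edges preceding }e\text{ joins the endpoints of }e\}.\tag{2.1}$$
If the order is fixed, an edge can enter (2.1) only when it first appears in a layer. It therefore switches at most twice.

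## 3. A lower bound for graphs with $k$ ends.

**Theorem 3.1.** *Let $k\ge1$. Suppose a selection rule solves every solvable tame instance with at most $k$ ends. Then on some solvable tame instance with one end, it switches an edge at least $k+2$ times. The same holds for arbitrary procedures with $k$ in place of $k+2$.*

### 3.1. Graded instances.

Call an instance *graded* if it has the following form. Each edge joins nodes at consecutive distances from the root, and we regard it as directed outward. The nodes are numbered $1,2,\dots$ in order of nondecreasing distance. At most two edges leave node $i$, and each costs $4^{-i}$.

Let $G^{\ge n}$ be the subgraph induced by the nodes at distance at least $n$. In a graded instance its edges are those of $G[<t]$ for a suitable $t$.

**Lemma 3.2.** *Let $G$ be graded. Suppose $G^{\ge n}$ has $\kappa$ components, each containing a directed ray that all its nodes can reach by directed paths. Then $G$ is solvable and has $\kappa$ ends.*

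*Proof.* For $m\ge n$, the graph $G^{\ge m}$ has exactly $\kappa$ components, all infinite. Since $G-E_m$ consists of $G^{\ge m}$ and isolated nodes, $q(m)=\kappa$.

Choose one outgoing edge at each node of $G^{\ge n}$. On a ray, choose the ray edge. Elsewhere, choose the first edge of a shortest directed path to the ray. The chosen edges connect each component. They contain no cycle, because the lowest-numbered node of a cycle would have two outgoing edges on it.

If an edge of $G^{\ge n}$ from $v$ to $w$ is not chosen, follow chosen edges from $v$ and from $w$ until they meet. None of these edges costs more than $\{v,w\}$. Now complete the forest by running Kruskal's algorithm on the finitely many remaining edges, which are more expensive than those of $G^{\ge n}$. The result satisfies Lemma 2.1(b). ∎

**Example 1.** Give the quadrant grid, rooted at its corner, graded costs. Every node can reach the diagonal staircase, so the instance is solvable. A priority order that prefers horizontal edges in ties eventually discards every vertical edge, by (2.1). The iterates converge, but their limit is disconnected. ◁

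### 3.2. The adversary.

We build a graded instance layer by layer while watching the procedure. The *current iterate* is $T^n$, where $G_n$ is the part built so far.

The graph is made of *tracks*. A track is a directed path that gains one node in each new layer, and its latest node is its *tip*. Initially there is one track, consisting of the root.

Each operation below adds two layers. In the first, all tracks are extended and one extra edge leaves the old tip of a track $P$. In the second, the tracks are only extended.

- To *branch from $P$*, let the extra edge lead to a new node, which starts a new track.
- To *spill $P$ into* another track $Q$, let the extra edge lead to the new tip of $Q$.

Nodes with two outgoing edges lie at even distance, and nodes with two incoming edges lie at odd distance. Any infinite sequence of operations, with graded costs, therefore gives a tame instance.

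At each time one track is the *main* track, starting with the initial one. Some others are *held*. We use three composite operations.

- To *open a sink*, branch from the main track and hold the new track.
- To *sweep*, spill each track that is neither main nor held into the main track, one at a time.
- To *build a gate*, branch from the main track. The two edges leaving its old tip form the gate, and each is the *twin* of the other. Then branch from the main track again, and make this last new track the main track.

For a gate edge $e$, let $P(e)$ be the part of a track that begins at the head of $e$. We will spill only into the current main track and into held sinks. Consequently,
$$\text{every node of }P(e)\text{ has exactly one incoming edge.}\tag{3.1}$$

**Algorithm 3.1** The recursive routine Force$(d)$

*If $d=1$:*

1. Build a gate.
2. Sweep. Repeat this step until the current iterate contains exactly one edge of the gate.
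3. Return the other edge.

*If $d\ge2$:*

1. Open a sink $R$.
2. Call Force$(d-1)$, and let $e$ be the edge it returns. Spill $P(e)$ into $R$ and mark $e$.
3. If the current iterate contains an edge marked by this call but not its twin, stop holding $R$ and return the twin. Otherwise go to Step 2.

The idea is that $R$ can be reached only through edges that the procedure has already rejected.

Say that a gate edge $e$ has *rank $d$* if there have been times $n_1<\dots<n_d$ at which the iterate contained exactly one edge of its gate, this edge alternated, and $e$ was absent at time $n_d$. By induction on $d$, an edge returned by Force$(d)$ has rank $d$, and its gate was built during that call.

### 3.3. Proof of the lower bound.

*Proof of Theorem 3.1.* Run Force$(K)$, where $K=k+1$ for a selection rule and $K=k$ for an arbitrary procedure. We claim that every call returns.

Suppose otherwise, and take a nonreturning call with the least parameter $d$. The construction then produces an infinite tame instance $G$. Let $n$ be the last layer built in Step 1 of this call. The $K-d$ enclosing calls never resume, so their sinks form $K-d$ components of $G^{\ge n}$, each a directed ray. Let $C$ be the rest of $G^{\ge n}$.

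*Case $d=1$.* After one sweep, the heads of the two gate edges are connected by cheaper edges. By Corollary 2.2, the iterate of a selection rule then contains exactly one of them. So this case arises only for an arbitrary procedure, where $K=k$.

The sweeps go on forever, so every node of $C$ reaches the main track. By Lemma 3.2, $G$ is solvable and has $k$ ends. The iterates therefore converge to an MST, which contains exactly one gate edge by Corollary 2.2. Hence the call returns, a contradiction.

*Case $d\ge2$.* All subcalls return, and there are infinitely many. Thus there are infinitely many gates and sweeps. Every track of $C$ other than $R$ is eventually neither main nor held, and from then on it is spilled into the main track in each sweep. From a tip of the main track, all later main tips can be reached. Hence so can a gate edge returned by a later subcall, and through it $R$.

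So every node of $C$ reaches $R$ by a directed path. By Lemma 3.2, $G$ is solvable and has $K-d+1\le k$ ends. The iterates converge to an MST $T$.

If two edges leave a node of $C$, their heads are connected through $R$ by cheaper edges. By Corollary 2.2,
$$T\text{ contains at most one edge leaving each node of }C.\tag{3.2}$$
Let $u$ and $w$ be the tips of the main track and of $R$ at time $n$. By Lemma 2.1(c), $T$ joins them within $C$. By (3.2), this path consists of directed paths from $u$ and from $w$ to a common node.

The path from $w$ stays on $R$, because $R$ is held forever. The path from $u$ must therefore enter $R$ from $P(e)$, for some edge $e$ marked by this call. Since $P(e)$ lies beyond distance $n$, (3.1) shows that the path contains $e$. So $T$ contains $e$, and by (3.2) it omits the twin of $e$. The same is true of all late iterates. Hence Step 3 eventually returns, a contradiction.

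Thus Force$(K)$ returns an edge of rank $K$, and no sink remains held. Finish the construction by sweeping forever. By Lemma 3.2, the resulting instance is solvable and has one end.

In the gate of the returned edge, the edge present at time $n_1$ switches at least $K$ times. This proves the bound for procedures. A selection rule includes both gate edges when they first appear, since their heads are then leaves of the layer. The edge absent at time $n_1$ has therefore already switched twice, and it switches $K-1$ more times. The total is $K+1=k+2$. ∎

## 4. A matching selection rule.

The rule makes one attempt for each possible number of ends. An attempt changes priorities only when it can certify, assuming its number is right, that a finite tree will never be dropped.

### 4.1. Estimating the number of ends.

For $m<n$, let $q(m,n)$ count the components of $G_n-E_m$ that contain a node at distance exactly $n$. The next lemma follows [2, Proposition 3.3 and Remark 3.4].

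**Lemma 4.1.** *We have $q(m,n)\ge q(m)$, with equality for all large $n$. Whenever equality holds, nodes of $L_m$ that are connected in $G-E_m$ are connected in $G_n-E_m$.*

*Proof.* Following a shortest path toward the root shows that every component of either graph meets $L_m$. So each infinite component of $G-E_m$ contains a node at distance $n$. This gives the inequality.

For large $n$, the finitely many finite components of $G-E_m$ lie in $L_{n-1}$, and both graphs induce the same partition of $L_m$. This gives equality.

Under equality, each component of $G-E_m$ contains at most one of the components counted by $q(m,n)$. An excursion of a path outside $G_n$ begins and ends at distance $n$. For a path in $G-E_m$, it can therefore be rerouted in $G_n-E_m$. ∎

### 4.2. The rule.

For a set $A$ of edges, let $\prec_A$ order edges by cost. Among equal costs, members of $A$ come first, and remaining ties follow a fixed ordering of the pairs of labels.

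The rule maintains $A$, thresholds $t_1\ge\dots\ge t_k$, and counters $h_1,\dots,h_k$. Given an index $j$ and a finite tree $F$, define $A'$ as follows. For each cost $t<t_j$ occurring in $F$, replace the edges of cost $t$ in $A$ by the edges of cost $t$ in $F$. Passing from $A$ to $A'$ is said to *reset* these costs.

A *$j$-plan* in iteration $n$ is a pair $(m,F)$, where $h_j\le m<n$ and $F\subseteq G_m$ is a tree containing $L_{h_j}$, such that:

(P1) $q(m,n)\le j$.

(P2) No $e\in F$ has its endpoints joined in $G_n$ by a path each of whose edges precedes $e$ in $\prec_{A'}$ or lies outside $E_m$.

**Algorithm 4.1** Layered greedy algorithm for at most $k$ ends

1. **Initialize:** Set $A\leftarrow\emptyset$, and set $t_j\leftarrow\infty$ and $h_j\leftarrow1$ for all $j$. Perform Steps 2 and 3 for $n=1,2,\dots$.
2. **Update priorities:** For $j=1,\dots,k$ in turn, if a $j$-plan exists, take the first one in a fixed enumeration and let $j$ *act*. That is, set $A\leftarrow A'$, $h_j\leftarrow h_j+1$, and $t_i\leftarrow\min\{t_i,\min_{e\in F}c(e)\}$ for all $i\ge j$.
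3. **Solve the layer:** Let $T^n$ be the tree (2.1) for $\prec_A$.

For rational costs, each iteration is a finite computation.

**Theorem 4.2.** *Algorithm 4.1 solves every solvable instance with at most $k$ ends. On every instance, each edge switches at most $2k+2$ times. On paired instances, each edge switches at most $k+2$ times.*

*Proof.* After $j$ acts with $F$, no index $i\ge j$ ever resets a cost occurring in $F$. In particular, each index resets a given cost at most once. We first prove the following.

$(*)$ *If $j$ acts in iteration $n$ with a plan satisfying $q(m,n)=q(m)$, and no smaller index acts later, then $F\subseteq T^{n'}$ for all $n'\ge n$.*

Indeed, the predecessors of an edge $e\in F$ never change again. Suppose some of them form a path in $G$ between the endpoints of $e$. Each maximal subpath outside $E_m$ begins and ends in $L_m$. By Lemma 4.1, it can be replaced by a path in $G_n-E_m$. This contradicts (P2), so $(*)$ follows from (2.1).

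*Convergence.* Let $G$ have an MST $T_0$ and $\kappa\le k$ ends. Choose $m_0$ so that $q(m)=\kappa$ for $m\ge m_0$. An index $j<\kappa$ acts only finitely often, because (P1) fails once $h_j\ge m_0$.

We show that $\kappa$ acts infinitely often. Otherwise, from some time on no index $j\le\kappa$ acts. Then $h_\kappa$, the threshold $t=t_\kappa$, and the order on edges of cost at least $t$ remain fixed. Extend $T_0[<t]$ to a spanning tree $T$ by running Kruskal's algorithm on these finitely many edges, in this order. Let $F$ be a finite subtree of $T$ containing $L_{h_\kappa}$.

In any later iteration, form $A'$ from $F$ and the index $\kappa$. We check that no $e\in F$ has its endpoints joined in $G$ by $\prec_{A'}$-predecessors.

- If $c(e)\ge t$, this holds because Kruskal's algorithm accepted $e$ and $T_0[<t]$ has the components of $G[<t]$.
- If $c(e)<t$, each predecessor of $e$ lies in $F-e$ or is cheaper than $e$. The endpoints of a cheaper edge are connected in $T_0[<c(e)]\subseteq T-e$. A path of predecessors would thus connect the endpoints of $e$ in $T-e$, which is impossible.

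Choose $m\ge h_\kappa$ so that $F\subseteq G_m$ and all edges outside $E_m$ are cheaper than all edges of $F$. Then (P2) holds in all late iterations, and so does (P1) by Lemma 4.1. Hence $\kappa$ acts again, a contradiction.

All sufficiently late actions of $\kappa$ satisfy $q(m,n)\le\kappa=q(m)$, so $(*)$ applies to them. Since $h_\kappa\to\infty$, Lemma 2.3 shows that the rule solves $G$.

*Switches.* By (2.1), an edge $e$ can enter only when it first appears or when $c(e)$ is reset. So it enters at most $k+1$ times and switches at most $2k+2$ times.

Now let the instance be paired. If no other edge costs $c(e)$, then the predecessors of $e$ are fixed and it switches at most twice. Otherwise let $e'$ be the other edge of that cost. Define the *phase* of $e$ in iteration $n$ by the first case that applies:

- phase 0 if $e\notin E_n$;
- phase 3 if cheaper edges of $G_n$ join its endpoints;
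- phase 2 if its endpoints are joined in $G_n$ by cheaper edges together with $e'$;
- phase 1 otherwise.

The phase never decreases. The edge is absent in phases 0 and 3 and present in phase 1. In phase 2 it is present exactly when $e\prec_A e'$. So every switch comes from a change of phase or from a reset during phase 2. To reach $k+3$ switches, all $k$ indices would have to reset $c(e)$ during phase 2, and $e$ would then have to switch on entering phase 3.

Consider the reset by index 1. Its plan satisfies $1\le q(m)\le q(m,n)\le1$, so $(*)$ applies, and $c(e)$ is never reset again. If $e\in F$, then $e$ is present forever. If not, then $e'\in F$, so $e'$ precedes $e$ from then on and $e$ is absent forever. In neither case does $e$ switch again. ∎

Theorems 3.1 and 4.2 together answer (Q2) for paired instances.

**Corollary 4.3.** *For $k\ge1$, the least $s$ such that some selection rule solves every solvable paired instance with at most $k$ ends, using at most $s$ switches per edge, is $s=k+2$.*

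## 5. Graphs with arbitrarily many ends.

### 5.1. Solution convergence.

We first show that convergence to an MST remains possible.

**Theorem 5.1.** *There is a selection rule, computable for rational costs, that solves every solvable instance.*

*Proof.* Let $H$ be a layer or a solvable instance. Call a finite tree $F\subseteq H$ *safe in $H$* if, for every $t$, nodes of $F$ connected in $H[<t]$ are connected in $F[<t]$. By Lemma 2.1, finite subtrees of an MST are safe.

Conversely, a safe tree $F$ lies in an MST. To see this, choose an MST $T$ with as many edges of $F$ as possible, and suppose $e\in F\setminus T$. The $T$-path between the endpoints of $e$ has a subpath that joins the two components of $F-e$ and has no internal node in $F$. This subpath uses no edge of $F$. Its edges cost at most $c(e)$, and by safety one of them costs exactly $c(e)$. Exchanging that edge for $e$ contradicts the choice of $T$.

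Fix an effective list of all finite labeled trees. Put $F^n_0=\{r\}$. For $1\le i\le n$, let $F_i^n$ be the first tree that is safe in $G_n$ and contains $F^n_{i-1}$ and $L_i$. These trees exist by the above, and $T^n=F_n^n$ is an MST of $G_n$.

If $G$ is solvable, define $F_i$ in the same way using safety in $G$. A tree safe in $G$ is safe in every layer containing it. A failure of safety is witnessed by a finite path, so it appears in all large layers. Only finitely many trees precede $F_i$ in the list. By induction on $i$, we get $F_i^n=F_i$ for all large $n$. Now apply Lemma 2.3. ∎

### 5.2. A family of planar instances.

For each finite binary string $\sigma$, take nodes $a_\sigma,a'_\sigma,b_\sigma,b'_\sigma$. The *cell* of $\sigma$ consists of

- the *rung* $\{a_\sigma,b_\sigma\}$;
- the *gate* edges $g_{\sigma,i}=\{a'_\sigma,a_{\sigma i}\}$ for $i=0,1$;
- the *ground* edges $\{b_\sigma,b'_\sigma\}$, $\{b'_\sigma,b_{\sigma0}\}$, and $\{b'_\sigma,b_{\sigma1}\}$;
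- the *link*, made of two disjoint rays of new nodes attached at $a_\sigma$ and $a'_\sigma$.

The root is $b_\emptyset$. Fix a computable labeling of the nodes.

List the edges, treating each gate as one item. In each cell, the rung must come first and the gate second, and both must precede the cells of all proper extensions of $\sigma$. Each item has finitely many required predecessors, so a computable list exists. Give the items costs $4^{-N}$, where $N$ strictly increases along the list and is at least the distance of the item's endpoints from the root.

To *close $\sigma$ at stage $n$*, identify the $(n+1)$-st new nodes of its two rays, keeping the smaller label, and delete the nodes beyond them. The link becomes a path from $a_\sigma$ to $a'_\sigma$, and its remaining edges keep their costs. A *schedule* closes finitely many strings at each stage $n\ge1$, each string at most once. Let $G$ be the resulting graph and $W$ the set of strings never closed.

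Closing increases no distance, so $G$ is tame. Closings at stage $n$ or later do not affect $G_n$. We may therefore choose the closings of stage $n$ after seeing $G_n$.

Every finite subgraph of $G$ embeds in a subdivision of the Cartesian product of a finite tree and an edge. That product is planar, since it is built by gluing 4-cycles along edges. As $G$ is countable, it is planar [4].

A *pointer function* $p$ assigns a bit to each string. Its *trail* from $\sigma$ starts at $\sigma$ and repeatedly moves from $\tau$ to the extension $\tau p(\tau)$. Call $p$ *good* if every trail meets $W$. For an edge set $T$, put $p_T(\sigma)=1$ if $g_{\sigma,1}\in T$, and $p_T(\sigma)=0$ otherwise. A string counts as an extension of itself.

**Lemma 5.2.** *If every string has an extension in $W$, then $G$ is solvable. If $T$ is an MST of $G$, then $p_T$ is good.*

*Proof.* Let $H_\sigma$ be the union of the cells of all extensions of $\sigma$. It meets the rest of $G$ only at $a_\sigma$ and $b_\sigma$, and its most expensive edge is the rung of $\sigma$.

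For the first claim, let $p$ point each $\sigma\notin W$ toward a shortest extension in $W$, and put $p=0$ on $W$. Then $p$ is good. Let $T$ consist of all ground edges, all links, the rungs of strings in $W$, and the edges $g_{\sigma,p(\sigma)}$.

Direct ground edges toward the root, rungs toward the ground, and gate edges away from $a'_\sigma$. Direct closed links from $a_\sigma$ to $a'_\sigma$, and the remaining rays toward their points of attachment. Each node other than the root has exactly one outgoing edge. From $a_\sigma$ these edges follow the trail to $W$, cross a rung, and return along the ground through $b_\sigma$. So every node is led to the root, and $T$ is a spanning tree whose path $Q_\sigma$ from $a_\sigma$ to $b_\sigma$ lies in $H_\sigma$.

Lemma 2.1(b) therefore holds for omitted rungs. The tree path of an omitted gate edge of $\sigma$ consists of its twin, $Q_{\sigma0}$, $Q_{\sigma1}$, and two ground edges of the cell. So (b) holds there too, and $T$ is an MST.

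For the second claim, let $T$ be any MST and $Q_\sigma$ its path from $a_\sigma$ to $b_\sigma$. No edge of $Q_\sigma$ costs more than the rung of $\sigma$, so it does not begin with a gate edge of the parent cell. By Corollary 2.2, $T$ has at most one gate edge of $\sigma$, since $a_{\sigma0}$ and $a_{\sigma1}$ are joined by cheaper rungs and ground edges.

Suppose $\sigma\notin W$. The link, $g_{\sigma,0}$, the rung of $\sigma0$, and two ground edges join $a_\sigma$ to $b_\sigma$. All are cheaper than the rung of $\sigma$, so $Q_\sigma$ is not that rung. It must run through the link and a gate edge to $a_\tau$, where $\tau=\sigma p_T(\sigma)$. It can then leave $H_\tau$ only at $b_\tau$. Hence $Q_\tau$ is a proper subpath of $Q_\sigma$. Since $Q_\sigma$ is finite, the trail from $\sigma$ meets $W$. ∎

### 5.3. Infinite rework.

A *guesser* produces pointer functions $p^1,p^2,\dots$, where $p^n$ depends only on $n$, $G_n$, and a random seed. We require that under every schedule, almost surely, $p^n(\sigma)$ is eventually constant for each $\sigma$.

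A sequence of guessers is *effective* if the probability that the trail of $p^n$ from one string contains another is a rational number computable from the two strings, $n$, $G_n$, and the index of the guesser.

**Proposition 5.3.** *For any sequence of guessers, there is a schedule under which $G$ is solvable and the limit of each guesser is good with probability zero. If the sequence is effective, the schedule is computable.*

*Proof.* To each pair consisting of a guesser and an integer $s\ge1$, assign effectively its own string $\lambda$ of the form $0^i1$. Each pair will close only extensions of its own $\lambda$. These sets of extensions are disjoint, and the strings $0^i$ are never closed.

Fix a pair, and list the extensions of $\lambda$ as $\tau_1,\tau_2,\dots$. Let $U_m$ be the set of extensions of $\tau_m$ by exactly $s+m+1$ digits. Let $\pi_n(u)$ be the probability that the trail of $p^n$ from $\lambda$ contains $u$. A trail contains at most one member of $U_m$, so
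$$\min_{u\in U_m}\pi_n(u)\le2^{-s-m-1}.\tag{5.1}$$
We maintain strings $u_m\in U_m$ and extensions $w_m$ of $u_m$. Stage $n$ has two steps.

1. For each $m\le n$, if $m=n$ or $\pi_n(u_m)>2^{-s-m}$, choose $u_m$ to be the first minimizer in (5.1) and set $w_m=u_m0^n$.
2. Close every extension of $\lambda$ of length at most $n$ that is still open and is not among $w_1,\dots,w_n$.

Only pairs with $|\lambda|\le n$ close anything at stage $n$. So this defines a schedule, which is computable in the effective case.

Let $\pi(u)$ be the analogue of $\pi_n(u)$ for the limit of the guesser. The event in question depends on finitely many pointers, so $\pi_n(u)\to\pi(u)$ by bounded convergence. Eventually $|\pi_n-\pi|<2^{-s-m-2}$ throughout the finite set $U_m$. By (5.1), a choice of $u_m$ made after that time is never revised. Hence $u_m$ and $w_m$ reach final values, and $\pi(u_m)\le2^{-s-m}$.

When the final $w_m$ was chosen, its length exceeded the stage number, so it was open. It is protected from then on. Thus each $\tau_m$ has an extension in $W$, and $G$ is solvable by Lemma 5.2.

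Conversely, let $w\in W$ extend $\lambda$. It must be protected at every stage $n\ge|w|$. It can be chosen only at stages before $|w|$, and hence only for indices $m<|w|$. So it is one of the final strings $w_m$.

If the limit of the guesser is good, its trail from $\lambda$ therefore contains a final $w_m$, and hence $u_m$. The probability of this is at most $\sum_{m\ge1}2^{-s-m}=2^{-s}$. This holds for every $s$. ∎

An instance is *computable* if its costs are rational and the map $n\mapsto G_n$ is computable. A *randomized algorithm* is a Turing machine that flips fair coins, may request any layers, and writes a sequence of finite edge sets as its iterates. These need not be trees. A *randomized procedure* is a procedure that also depends measurably on a random seed.

**Theorem 5.4.**

*(a) There is a computable, planar, solvable tame instance $G$ with the following property. For every randomized algorithm and every computable $f:E\to\mathbb N$, the probability that the algorithm solves $G$ with $\operatorname{sw}(e)\le f(e)$ for all $e$ is zero. In particular, every randomized algorithm almost surely fails to solve $G$ or has $\rho=\infty$.*

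*(b) For every randomized procedure, computable or not, there is a planar solvable tame instance on which it almost surely fails or has $\rho=\infty$.*

*(c) If a randomized procedure converges almost surely on every planar tame instance, then it almost surely fails on some solvable one.*

*Proof.* (a) We define a guesser for each pair consisting of an algorithm and a program $\psi$. Simulate the algorithm for $n$ steps. A request for $G_m$ is charged $m$ steps, so $G_n$ suffices for the simulation. Set $p^n(\sigma)=1$ if all of the following hold, and $p^n(\sigma)=0$ otherwise:

- $\psi$ halts on $g_{\sigma,1}$ within $n$ steps;
- this edge has so far switched at most $\psi(g_{\sigma,1})$ times;
- this edge belongs to the latest iterate written.

If $\psi$ never halts on the edge, or its bound is exceeded, then $p^n(\sigma)$ is eventually zero. Otherwise the edge switches finitely often. So $p^n$ always converges. It depends on at most $n$ coin flips, so these guessers form an effective sequence. Let $G$ be the computable instance given by Proposition 5.3.

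Suppose $\psi$ computes $f$. On any run that converges to an MST $T$ with $\operatorname{sw}\le f$, the guesser converges to $p_T$. This pointer function is good by Lemma 5.2, so such runs have probability zero.

Finally, a run with $\rho\le B$, for an integer $B$, satisfies the computable bound $\operatorname{sw}(e)\le B/c(e)$. Take the union over $B$.

(b) For each integer $B$, let $p^n(\sigma)=1$ exactly when $g_{\sigma,1}\in T^n$ and this edge has so far switched at most $B/c(g_{\sigma,1})$ times. Apply Proposition 5.3 to these guessers and argue as in (a).

(c) Apply Proposition 5.3 to the guesser $p^n=p_{T^n}$, and use Lemma 5.2. ∎

By (c), every rule that solves all solvable instances, including the rule of Theorem 5.1, must oscillate forever on some unsolvable one.

## 6. An application: Rework in network deployment.

In the cable-laying model of [9, Section 7], $\rho$ is the total expense of following the iterates when laying or removing a link $e$ costs $c(e)$. On a solvable instance, each of the following conditions lets the layered greedy algorithm reach an MST at finite expense.

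(C1) *Distinct costs.* Each layer has one MST, so the rule of Theorem 5.1 coincides with (2.1). Thus $\rho\le2\sum_e c(e)$.

(C2) *The FC property.* Under a fixed priority order the iterates converge. Their extensions to spanning trees by edges outside $E_n$ [9, Proposition 3.2] have the same limit. Under FC, a limit of spanning trees is a spanning tree [9, Lemma 5.4]. By Lemma 2.3 it is an MST, and again $\rho\le2\sum_e c(e)$.

(C3) *At most $k$ ends.* Theorem 4.2 gives $\rho\le(2k+2)\sum_e c(e)$.

The instance of Theorem 5.4(a) must therefore violate all three conditions. It shows that planarity, degree three, geometric discounting, and a complete program for the network do not together replace them. Building every link of that network has finite cost, yet every computable plan that converges to a cheapest spanning tree has infinite cost.

## 7. Conclusion.

For positive summable costs, the convergence theorem of [9] extends, with a suitable selection rule, to every graph that has an MST. Its bounded rework does not extend. With ties in pairs, $k$ ends cost exactly $k+2$ switches per edge, and infinitely many ends can force infinite rework on every algorithm.

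Two questions remain open here. When three or more edges may share a cost, we have only placed the optimal number of switches between $k+2$ and $2k+2$. Also, Theorem 3.1 concerns deterministic procedures, and we have not determined whether randomization reduces the dependence on $k$.
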